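# A Short Convergence Proof for Low-Rank and Sparse Alternating Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Gu, Wang and Liu (2016) that alternating minimization recovers a low-rank plus sparse matrix at a linear rate. The theorem is false as printed: under its hypotheses the algorithm can converge more slowly than claimed, or fail to recover the matrix at all. We prove a corrected theorem for the same algorithm and with the same contraction factor. It adds a normalization of scale, modifies the measure of factor error, and accounts for the initial sparse error. Examples show why each change is needed. Linear convergence follows from two elementary inequalities and one induction, with no need to prove that the iterates stay incoherent or to analyze perturbations of the QR decomposition.

## 1 Introduction

Several estimation problems ask for a parameter matrix that is the sum of a low-rank part and a sparse part. Gu, Wang and Liu [6] study the noiseless model

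$$Y=X(L^*+S^*), \tag{1.1}$$

in which $X\in\mathbb R^{n\times d_1}$ and $Y$ are observed, $L^*\in\mathbb R^{d_1\times d_2}$ has rank $r$, and $S^*$ has $s^*\ge1$ nonzero entries. They minimize

$$\mathcal L(U,V,S)=\tfrac12\|Y-X(UV^\top+S)\|_F^2$$

over one block at a time, and truncate $S$ after each round. Their main result [6, Theorem 4.4] asserts linear convergence with an explicit factor $\rho$. Their argument combines blockwise strong convexity, bounds on differences of gradients, incoherence of all iterates, a truncation lemma, three coupled recursions and a QR perturbation bound.

Our aim is a simpler proof. The literal statement cannot be proved, because it has counterexamples (Section 6). We prove the following instead.

- **Theorem 4.5** gives linear convergence to $(L^*,S^*)$ under hypotheses that do not depend on the scale of the data.
- **Theorem 4.6** deduces the corrected form of the published theorem, with the published $\rho$. Its one extra assumption on the model is that the smallest nonzero singular value of $L^*$ is at least $\min(d_1,d_2)/s^*$.

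The idea is to follow the product $UV^\top$ and to split its error along the current column space. The component orthogonal to that space has its rows in the row space of $L^*$. Each component therefore has one side in, or close to, an incoherent subspace, and so interacts weakly with sparse matrices. This one splitting handles both the least-squares steps and the truncation.

**Notation and Organization of This Paper.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and put $d=\min(d_1,d_2)$. The compact singular value decomposition of $L^*$ is $\bar U^*\Sigma^*\bar V^{*\top}$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. We set $\kappa=\sigma_1/\sigma_r$ and $V^*=\bar V^*\Sigma^*$, so that $L^*=\bar U^*V^{*\top}$.

Section 2 gives examples and related work, and Section 3 recalls the algorithm. Section 4 states the results and Section 5 proves them. Section 6 contains the counterexamples, and Section 7 concludes.

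## 2 Examples and Related Work

### 2.1 Examples

**Example 2.1 (Multi-Task Learning).** Each column of $L^*+S^*$ is the coefficient vector of a regression with design $X$. The matrix $L^*$ describes what the tasks share, and $S^*$ records the exceptions.

**Example 2.2 (Robust Principal Component Analysis).** Here $X=I$, and $S^*$ represents gross corruptions of $L^*$ [3]. All our counterexamples are of this type.

### 2.2 Related Work

The closest work is [6], from which we take the model, the algorithm and the assumptions. We know of no other proof or correction of its theorem. We refer only to its main text, and do not try to locate the faulty step in its supplement.

Guarantees are known for several other nonconvex algorithms. Netrapalli et al. [11] and Cai et al. [2] analyze alternating projections through entrywise error bounds. Yi et al. [13], Zhang et al. [15] and Tanner and Vary [12] enforce incoherence by an additional projection. Zhang and Yang [14] study gradient descent on the fixed-rank manifold and, as we do, track the Frobenius error of the low-rank matrix itself. These methods can tolerate many more corruptions than are allowed here, but their theorems do not cover the iteration of [6]. Lyu et al. [10] recently proved local linear convergence, under a contraction condition, for a method that alternates truncated SVD with hard thresholding.

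Our ingredients have familiar origins. Jain et al. [9] and Hardt [8] view alternating least squares as a perturbed power method. The first half of Lemma 5.1 is in that spirit, and is a variant of the deterministic range-finder bound of Halko et al. [7]. The first inequality in the proof of Lemma 5.2 is standard for iterative hard thresholding [1, 5]. The weak correlation between sparse matrices and incoherent tangent spaces goes back to [3, 4]. Lemma 5.3 uses the usual Procrustes alignment. We prove every estimate that we use.

## 3 The Algorithm

Let $\mathrm{Truncate}(S,s)$ keep $s$ entries of $S$ of largest magnitude, with ties broken arbitrarily, and set the others to zero. Let $\mathrm{qr}(U)$ be the orthonormal factor in a thin QR decomposition of $U$.

**Algorithm 1** ([6]). Start from $\bar V^{(0)}\in\mathbb R^{d_2\times r}$ with orthonormal columns and a feasible $\bar S^{(0)}$, that is, one with at most $s$ nonzero entries. For $t=0,1,\dots$ compute:

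1. $U^{(t+1)}=\arg\min_U\mathcal L(U,\bar V^{(t)},\bar S^{(t)})$ and $\bar U^{(t+1)}=\mathrm{qr}(U^{(t+1)})$.
2. $V^{(t+1)}=\arg\min_V\mathcal L(\bar U^{(t+1)},V,\bar S^{(t)})$.
3. $\bar V^{(t+1)}=\mathrm{qr}(V^{(t+1)})$.
4. $S^{(t+1)}=\arg\min_S\mathcal L(\bar U^{(t+1)},V^{(t+1)},S)$ and $\bar S^{(t+1)}=\mathrm{Truncate}(S^{(t+1)},s)$.

The low-rank estimate is $L^{(t)}=\bar U^{(t)}V^{(t)\top}$.

The published theorem also mentions a pair $(\bar U^{(0)},V^{(0)})$, with $\bar U^{(0)}$ orthonormal, which the algorithm does not use. We call the initialization *consistent* if $\bar V^{(0)}$ and $\bar S^{(0)}$ are computed from this pair by steps 3 and 4.

## 4 Main Theory

We first recall the hypotheses and the claim of [6], keeping their numbering.

**Assumption 4.1 (Incoherence).** The rows of $\bar U^*$ have Euclidean norm at most $\mu\sqrt{r/d_1}$, and those of $\bar V^*$ have norm at most $\mu\sqrt{r/d_2}$. This forces $\mu\ge1$.

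**Assumption 4.2 (Restricted Isometry).** For the orders $k$ used below, there are constants $\delta_k,\zeta_k\in[0,1)$ such that

$$(1-\delta_k)\|A\|_F^2\le\|XA\|_F^2\le(1+\delta_k)\|A\|_F^2$$

whenever $\operatorname{rank}A\le k$. The same bounds hold with $\zeta_k$ whenever $A$ has at most $k$ nonzero entries.

Put $\nu=\max\{\sqrt{(1+\delta_{2r})(1+\zeta_{2s})},\,(1+\delta_1)/(1-\delta_1)\}\ge1$.

**Condition 4.3.** We have $\delta_1\le8\mu(s^*/d)^{3/2}$ and

$$\Big(\frac d{s^*}\Big)^{3/2}\ge\max\Big\{120\sqrt{2r}\,\nu\mu\kappa\sigma_1,\ \frac{16\sqrt r}{7\sqrt2\kappa\sigma_1/16-1},\ \frac{8\mu\sqrt r}{3\sqrt2\kappa\sigma_1-3\delta_1\sqrt r-1}\Big\}.$$

The constants of [6] are

$$\gamma=\frac{3\sqrt2\,\kappa}{1-x},\qquad \rho=\frac{4x}{1-x},\qquad\text{where } x=24\sqrt2\,\nu\mu\sqrt r\,(s^*/d)^{3/2}\kappa\sigma_1 .$$

The first entry of the maximum says exactly that $x\le1/5$, so $\rho\le1$. Let

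$$D_t=\|\bar U^{(t)}-\bar U^*\|_F+\gamma\|V^{(t)}-V^*\|_F .$$

**Statement 4.4** ([6, Theorem 4.4]; false in general). *Let Assumptions 4.1 and 4.2 and Condition 4.3 hold, and let $s=4s^*$. Suppose that $\|\bar S^{(0)}-S^*\|_2\le\sigma_1$ and*

$$\|\bar V^{(0)}-\bar V^*\|_F\le2\mu\sqrt{\frac{(1+\zeta_{2s})r}{1+\delta_{2r}}}\Big(\frac sd\Big)^{3/2},\qquad \|\bar U^{(0)}-\bar U^*\|_F\le3\delta_1\sqrt r+\mu\sqrt{\frac r{d_1}}\,\frac{s^{3/2}}{d_2}.$$

*Then for all $t\ge0$,*

$$D_{t+1}\le\rho D_t, \tag{4.1}$$

$$\|L^{(t+1)}-L^*\|_F\le\sigma_1\rho^tD_0. \tag{4.2}$$

The main defect concerns scale. Multiplying $L^*$, $S^*$ and $\bar S^{(0)}$ by a positive constant multiplies every $L^{(t)}$ and $\bar S^{(t)}$ by that constant. The true rate is unchanged, but $\rho$ and Condition 4.3 are not. Our first theorem is invariant under this scaling.

**Theorem 4.5.** *Let Assumptions 4.1 and 4.2 hold, let $s\ge s^*$, and put $\alpha=\mu\sqrt{r(s+s^*)/d}$. Suppose that*

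$$\kappa^2\alpha\le\tfrac1{75},\qquad \sqrt r\,\delta_1\le\alpha,\qquad \|\bar V^{(0)}-\bar V^*\|_F\le\alpha,\qquad \|\bar S^{(0)}-S^*\|_2\le\sigma_1 .$$

*Then for all $t\ge0$,*

$$\begin{aligned}\|L^{(t+1)}-L^*\|_F&\le40\kappa^2\alpha\,\|\bar S^{(t)}-S^*\|_2,\\ \|\bar S^{(t+1)}-S^*\|_F&\le10\kappa\alpha\,\|L^{(t+1)}-L^*\|_F .\end{aligned}$$

*In particular, $(L^{(t)},\bar S^{(t)})$ converges to $(L^*,S^*)$ linearly, with factor $q=400\kappa^3\alpha^2<1/14$.*

To state the corrected form of Statement 4.4, we align the factors and measure $V$ in units of $\sigma_1$:

$$\Phi_t=\min_{O\in\mathbb R^{r\times r},\ O^\top O=I}\Big\{\|\bar U^{(t)}O-\bar U^*\|_F+\frac{\gamma}{\sigma_1}\|V^{(t)}O-V^*\|_F\Big\}.$$

**Theorem 4.6.** *Assume the hypotheses of Statement 4.4, and that $\sigma_r\ge d/s^*$. Then Theorem 4.5 applies, and*

$$\Phi_{t+1}\le\rho\,\Phi_t\quad(t\ge1),\qquad \|L^{(t+1)}-L^*\|_F\le\rho^{t+1}\|\bar S^{(0)}-S^*\|_2\quad(t\ge0).$$

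*If the initialization is consistent, then also $\Phi_1\le\rho\,\Phi_0$, and (4.2) holds exactly as printed.*

**Remark 4.7.** It is suggested in [6, Remark 4.5] that the data be scaled to make $\sigma_1$ large. The hypothesis $\sigma_r\ge d/s^*$ specifies a scale at which Condition 4.3 becomes sufficient. It is a real restriction, since scaling up makes that condition harder to meet. It cannot be weakened to $\sigma_r\ge d/(85s^*)$ (Example 6.3). Examples 6.4–6.6 explain the other changes.

**Remark 4.8.** For $r=\kappa=1$ and $s=4s^*$ we have $q=500\mu^2s/d$. Proposition 6.1 shows that no factor below $\mu^2s/d$ is possible in general. We do not claim that the constants or the powers of $\kappa$ are optimal.

## 5 Proof of the Main Theory

We work under the hypotheses of Theorem 4.5. Write

$$\Delta_t=L^{(t)}-L^*,\qquad E_t=S^*-\bar S^{(t)},\qquad \ell_t=\|\Delta_t\|_F,\qquad \varepsilon_t=\|E_t\|_2 .$$

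**The updates.** Let $G=X^\top X$. Assumption 4.2 for rank-one matrices gives $\|G-I\|_2\le\delta_1<1$. So $G$ is invertible, and the normal equations of steps 1, 2 and 4 read

$$U^{(t+1)}=(L^*+E_t)\bar V^{(t)},\qquad \bar U^{(t+1)\top}G(\Delta_{t+1}-E_t)=0,\qquad S^{(t+1)}=S^*-\Delta_{t+1}. \tag{5.1}$$

**Incoherence.** Define the subspace error

$$u_t=\|(I-\bar U^*\bar U^{*\top})\bar U^{(t)}\|_F=\|(I-\bar U^{(t)}\bar U^{(t)\top})\bar U^*\|_F .$$

The two expressions agree because both have square $r-\|\bar U^{*\top}\bar U^{(t)}\|_F^2$. Define $v_t$ in the same way from $\bar V^{(t)}$ and $\bar V^*$. Note that $u_t\le\|\bar U^{(t)}-\bar U^*\|_F$, and likewise for $v_t$.

The matrix $E_t$ has at most $s+s^*$ nonzero rows, and the corresponding submatrix of $\bar U^*$ has Frobenius norm at most $\alpha$. Hence $\|\bar U^{*\top}E_t\|_F\le\alpha\varepsilon_t$, and the same argument applies to columns. Splitting $\bar U^{(j)}$ and $\bar V^{(j)}$ along the true subspaces, we obtain for all $j$ and $t$

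$$\|E_t\bar V^*\|_F\le\alpha\varepsilon_t,\qquad \|E_t\bar V^{(j)}\|_F\le(\alpha+v_j)\varepsilon_t,\qquad \|\bar U^{(j)\top}E_t\|_F\le(\alpha+u_j)\varepsilon_t. \tag{5.2}$$

**The splitting.** Put $W_t=(I-\bar U^{(t)}\bar U^{(t)\top})L^*$. Then

$$\Delta_t=\bar U^{(t)}\bar U^{(t)\top}\Delta_t-W_t,\qquad W_t=W_t\bar V^*\bar V^{*\top}, \tag{5.3}$$

and the two parts of $\Delta_t$ are orthogonal. For $t\ge1$ we also have $L^{(t)}(I-\bar V^{(t)}\bar V^{(t)\top})=0$. Since $\Sigma^*\succeq\sigma_rI$, it follows that

$$\sigma_ru_t\le\|W_t\|_F,\qquad \sigma_rv_t\le\|L^*(I-\bar V^{(t)}\bar V^{(t)\top})\|_F\le\ell_t. \tag{5.4}$$

The first lemma bounds the new low-rank error by the old sparse error.

**Lemma 5.1 (Least Squares).** *If $\sigma_r=1$ and $v_t\le1/8$, then*

$$u_{t+1}\le1.1(\alpha+v_t)\varepsilon_t,\qquad \ell_{t+1}\le1.1(\alpha+v_t)(3+\varepsilon_t)\varepsilon_t .$$

*Proof.* Abbreviate $\bar U=\bar U^{(t+1)}$, $\bar V=\bar V^{(t)}$, $W=W_{t+1}$ and $w=\|W\|_F$. The range of $\bar U$ contains that of $(L^*+E_t)\bar V$, so $W\bar V=-(I-\bar U\bar U^\top)E_t\bar V$. By (5.2) and (5.3),

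$$w^2=\|W\bar V\|_F^2+\|W\bar V^*\bar V^{*\top}(I-\bar V\bar V^\top)\|_F^2\le(\alpha+v_t)^2\varepsilon_t^2+v_t^2w^2 .$$

Together with (5.4), this gives $u_{t+1}\le w\le1.01(\alpha+v_t)\varepsilon_t$.

The second equation of (5.1) can be written as

$$\bar U^\top\Delta_{t+1}=\bar U^\top E_t+\bar U^\top(I-G)(\Delta_{t+1}-E_t),$$

and $\|\bar U^\top(I-G)\|_F\le\sqrt r\,\delta_1\le\alpha$. Therefore

$$\ell_{t+1}\le w+\|\bar U^\top\Delta_{t+1}\|_F\le w+(\alpha+w)\varepsilon_t+\alpha(\ell_{t+1}+\varepsilon_t).$$

Inserting the bound on $w$ yields $(1-\alpha)\ell_{t+1}\le1.01(\alpha+v_t)(3+\varepsilon_t)\varepsilon_t$. The claim follows because $\alpha\le1/75$. □

The second lemma goes in the other direction.

**Lemma 5.2 (Truncation).** *For $t\ge1$, and for $t=0$ if the initialization is consistent,*

$$\|E_t\|_F\le2(2\alpha+u_t)\ell_t .$$

*Proof.* Among matrices with at most $s$ nonzero entries, $\bar S^{(t)}$ is a closest one to $S^*-\Delta_t$. Comparison with $S^*$ gives $\|\Delta_t-E_t\|_F\le\|\Delta_t\|_F$. Expanding the square and using (5.3) and (5.2),

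$$\tfrac12\|E_t\|_F^2\le\langle E_t,\Delta_t\rangle=\langle\bar U^{(t)\top}E_t,\bar U^{(t)\top}\Delta_t\rangle-\langle E_t\bar V^*,W_t\bar V^*\rangle\le(2\alpha+u_t)\varepsilon_t\ell_t .$$

Finally, $\varepsilon_t\le\|E_t\|_F$. □

**Proof of Theorem 4.5.** By scaling, we may take $\sigma_r=1$. We show by induction that for $t\ge1$,

$$u_t\le3\kappa\alpha,\qquad \ell_t\le9\kappa^2\alpha. \tag{5.5}$$

Initially $v_0\le\alpha$ and $\varepsilon_0\le\kappa$. Lemma 5.1 gives $u_1\le3\kappa\alpha$ and $\ell_1\le9\kappa\alpha\varepsilon_0\le9\kappa^2\alpha$.

Suppose that (5.5) holds at $t$. By (5.4), $v_t\le\ell_t\le1/8$ and $\alpha+v_t\le10\kappa^2\alpha$. Lemma 5.2 gives

$$\varepsilon_t\le\|E_t\|_F\le10\kappa\alpha\,\ell_t\le2\kappa\alpha .$$

Lemma 5.1 then gives

$$u_{t+1}\le11\kappa^2\alpha\,\varepsilon_t\le3\kappa\alpha,\qquad \ell_{t+1}\le40\kappa^2\alpha\,\varepsilon_t\le q\,\ell_t\le\ell_t .$$

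This closes the induction, and both asserted inequalities were obtained along the way. □

Linear convergence and exact recovery are now proved. To express them in terms of the factors, we need one more comparison.

**Lemma 5.3 (Factors).** *If $1\le\gamma\le\frac{15}{4}\sqrt2\,\kappa$, then $\ell_t\le\sigma_1\Phi_t$ for $t\ge0$, and $\sigma_1\Phi_t\le9\kappa\ell_t$ for $t\ge1$.*

*Proof.* Drop the index $t$. The first bound follows from the identity

$$\Delta=(\bar UO-\bar U^*)V^{*\top}+\bar UO(VO-V^*)^\top .$$

For the second, use the polar decomposition to replace $(\bar U,V)$ by $(\bar UO,VO)$ so that $H=\bar U^\top\bar U^*$ is symmetric with $0\preceq H\preceq I$. Then $(I-H)^2\preceq I-H\preceq I-H^2$. Consequently

$$\|\bar U-\bar U^*\|_F^2=2\operatorname{tr}(I-H)\le2\operatorname{tr}(I-H^2)=2u^2\le2\ell^2/\sigma_r^2,$$

$$\|(I-H)V^{*\top}\|_F^2\le\|V^*\|_F^2-\|HV^{*\top}\|_F^2=\|W\|_F^2 .$$

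Since $(V-V^*)^\top=\bar U^\top\Delta-(I-H)V^{*\top}$, we get $\|V-V^*\|_F\le\|\bar U^\top\Delta\|_F+\|W\|_F\le\sqrt2\,\ell$. Thus $\sigma_1\Phi\le\sqrt2(\kappa+\gamma)\ell\le9\kappa\ell$. □

**Proof of Theorem 4.6.** We first check the hypotheses of Theorem 4.5. Here $\alpha=\mu\sqrt{5rs^*/d}$ and $\sigma_1\ge\kappa d/s^*$, so

$$\tfrac15\ge x\ge24\sqrt{2/5}\,\kappa^2\alpha\ge15\kappa^2\alpha .$$

Hence $\kappa^2\alpha\le1/75$ and $60\kappa^2\alpha\le\rho\le1$, and $\gamma$ lies in the range of Lemma 5.3.

Put $\theta=\mu\sqrt r(s/d)^{3/2}$. Since $\mu\sqrt r\ge1$, we have $\theta\le\alpha^3\le\alpha/4$. The hypotheses of Statement 4.4 give

$$\sqrt r\,\delta_1\le\theta,\qquad \|\bar V^{(0)}-\bar V^*\|_F\le2\sqrt2\,\theta,\qquad u_0\le4\theta .$$

All three are at most $\alpha$, so Theorem 4.5 applies.

Next, $9\kappa q=3600(\kappa^2\alpha)^2\le48\kappa^2\alpha\le\rho$. Theorem 4.5 therefore gives $\ell_{t+1}\le40\kappa^2\alpha\,q^t\varepsilon_0\le\rho^{t+1}\varepsilon_0$. For $t\ge1$ it also gives $\ell_{t+1}\le q\ell_t$, and then Lemma 5.3 yields

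$$\sigma_1\Phi_{t+1}\le9\kappa\ell_{t+1}\le9\kappa q\,\ell_t\le\rho\,\sigma_1\Phi_t. \tag{5.6}$$

If the initialization is consistent, Lemma 5.2 gives $\varepsilon_0\le6\alpha\ell_0$. So $\ell_1\le q\ell_0$, and (5.6) holds at $t=0$ too. Since $\sigma_1\ge d/s^*\ge1$, we have $\Phi_0\le D_0$. Hence

$$\ell_{t+1}\le\sigma_1\Phi_{t+1}\le\sigma_1\rho^{t+1}\Phi_0\le\sigma_1\rho^tD_0,$$

which is (4.2). □

## 6 Counterexamples

This section is not used in the proofs above. Throughout, $X=I$, $d_1=d_2=d$ and $s=4s^*$, so the isometry constants vanish and $\nu=1$.

If $r=1$ and $\sigma_1\ge2$, the last two entries of the maximum in Condition 4.3 are positive and at most $68$ and $2\mu$, respectively. The first entry is larger than both. In that case the condition is equivalent to

$$x=24\sqrt2\,\mu\sigma_1(s^*/d)^{3/2}\le\tfrac15 .$$

### 6.1 The Rate and the Scale

**Proposition 6.1.** *Let $m$ be an integer with $s\le m<d$, and let $\sigma>0$. There is a rank-one instance with $\sigma_1=\sigma$ and $\mu=\sqrt{d/m}$, and an initialization with $\bar U^{(0)}=\bar U^*$, $\bar V^{(0)}=\bar V^*$ and $0<\|\bar S^{(0)}-S^*\|_F\le\sigma$, such that*

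$$\|L^{(t)}-L^*\|_F\ge(s/m)^t\,\|\bar S^{(0)}-S^*\|_F\qquad\text{for all }t\ge1 .$$

*The initial sparse error can be taken arbitrarily small.*

*Proof.* By scaling, take $\sigma=1$. Let $a$ and $b$ be the unit vectors with entries $m^{-1/2}$ on $\{2,\dots,m+1\}$ and on $\{1,\dots,m\}$, respectively. Let $c$ agree with $b$ on the first $s$ coordinates and vanish elsewhere. Put $p=\|c\|_2^2=s/m$.

Set $L^*=ab^\top$. Let $S^*$ equal $-1$ in the first $s^*$ positions of row 1, and zero elsewhere. Choose any $\xi_0\in(0,1]$ and put $\bar S^{(0)}=S^*-\xi_0e_1c^\top$, which is feasible.

Suppose that $E_t=\xi e_1c^\top$ with $0<\xi\le1$, and that $\bar V^{(t)}$ is parallel to $b+\eta c$ with $\eta\ge0$. This holds at $t=0$. By the normal equations (5.1), $U^{(t+1)}$ is parallel to $a+\tau e_1$, where

$$\tau=\xi\,\frac{p(1+\eta)}{1+p\eta}\in[p\xi,\ \xi].$$

As $a\perp e_1$, step 2 gives $L^{(t+1)}=(a+\tau e_1)(b+\tau\xi c)^\top/(1+\tau^2)$. So $\bar V^{(t+1)}$ again has the required form, and

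$$\Delta_{t+1}=\frac{\tau}{1+\tau^2}\Big[e_1(b+\tau\xi c)^\top+a(\xi c-\tau b)^\top\Big].$$

In the bracket, the first $s$ entries of row 1 equal $(1+\tau\xi)/\sqrt m$. Every other entry has magnitude at most $1/\sqrt m$. The matrix $S^*$ is nonpositive and supported within these $s$ positions, so the truncation of $S^*-\Delta_{t+1}$ keeps exactly these positions. Thus $E_{t+1}$ is the restriction of $\Delta_{t+1}$ to them:

$$E_{t+1}=\xi'e_1c^\top,\qquad \xi'=\frac{\tau+\tau^2\xi}{1+\tau^2}\in[\tau,\xi]\subseteq[p\xi,\xi].$$

By induction, $\|\Delta_t\|_F\ge\|E_t\|_F\ge p^t\|E_0\|_F$ for $t\ge1$. □

Each of (4.1) and (4.2) implies $\|L^{(t)}-L^*\|_F=O(\rho^t)$, however $V^{(0)}$ is chosen and whether or not the factors are aligned. The next two examples therefore refute both inequalities.

**Example 6.2 (The published rate fails).** Take $s^*=1$, $d=10^4$, $m=d-1$ and $\sigma=2$. Then $\mu<1.001$ and $x<7\cdot10^{-5}$. All hypotheses of Statement 4.4 hold, with $\rho<3\cdot10^{-4}$. But the error is at least a positive constant times $(4\cdot10^{-4})^t$.

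**Example 6.3 (Recovery fails).** Take $m=s$, $d\ge170s^*$ and any $\sigma$ with $2\le\sigma\le d/(85s^*)$. Then $x=12\sqrt2\,\sigma s^*/d<1/5$. All hypotheses of Statement 4.4 hold, with $\rho<1$. But the error stays bounded away from zero.

### 6.2 The Initialization and the Factor Error

The remaining examples have $s^*=1$, $\sigma_1=\sigma_r=d$, $r\le2$ and $\mu\le2$. For large $d$ they satisfy both $\sigma_r\ge d/s^*$ and Condition 4.3, with $\rho<1$. So fixing the scale alone does not repair Statement 4.4.

**Example 6.4 (The initial sparse error matters).** In Proposition 6.1, take $m=d-1$ and $V^{(0)}=V^*$. Then $D_0=\Phi_0=0$, while $L^{(1)}\ne L^*$. Without a link such as consistency, the initial factors alone cannot bound the error.

**Example 6.5 (Alignment is needed).** Take $r=2$ and $\Sigma^*=dI$. Start consistently from $(\bar U^*O,V^*O)$, where $O\ne I$ is a rotation close to $I$. With the usual positive-diagonal QR convention, this is a fixed point of Algorithm 1. So $D_t$ is a positive constant, and (4.1) fails.

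**Example 6.6 (The weight must change).** Take $a=d^{-1/2}\mathbf 1$, $L^*=d\,aa^\top$ and $S^*=-e_1e_1^\top$. Let $z=e_1-\mathbf 1/d$, so that $z\perp a$ and $\|z\|_2<1$. Start consistently from

$$\bar U^{(0)}=\frac{a+\tau z}{\|a+\tau z\|_2},\qquad V^{(0)}=V^*,$$

and let $\tau\downarrow0$ with $d$ fixed. Then $D_0\le\tau$ and $\Delta_0=\tau d\,za^\top+O(\tau^2)$.

The truncation keeps position $(1,1)$ and three other positions in row 1. So $E_0$ has four nonzero entries, all in row 1, each equal to $\tau(d-1)/\sqrt d+O(\tau^2)$. After aligning signs, $\bar U^{(1)}=a+O(\tau)$, and hence $\langle a,\bar U^{(1)}\rangle=1-O(\tau^2)$. Therefore

$$V^{(1)}=(L^*+E_0)^\top\bar U^{(1)}=V^*+E_0^\top a+O(\tau^2),$$

so $\|V^{(1)}-V^*\|_F=2\tau(1-1/d)+O(\tau^2)$. Since $\gamma\ge3\sqrt2$, we get $D_1>8D_0$ for large $d$ and small $\tau$. Thus (4.1) fails with the weight $\gamma$, even for aligned factors and a consistent start.

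## 7 Conclusions

The convergence theorem of [6] does not hold as printed. It holds with the published factor $\rho$ once the scale, the factor error and the initial sparse error are treated as in Theorem 4.6. The proof uses one orthogonal splitting of the low-rank error. The least-squares steps make that error a small multiple of the sparse error, and the truncation makes the next sparse error a small multiple of it.
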